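# Best Fixed Step Sizes for Finite Difference and Simultaneous Perturbation Stochastic Approximation under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **How accurate can the finite difference and simultaneous perturbation methods be after $n$ iterations under multiplicative noise, if their two step sizes are fixed but chosen optimally? We answer this for smooth strongly convex functions with minimum value zero. Up to logarithms, the best squared error attainable with probability $1-\delta$ is $n^{-3}$ in dimension one, $n^{-2-\delta}$ in dimension two, and $n^{-2}$ in higher dimensions. Thus in the plane the exponent depends on the confidence level. With projection onto a bounded domain, the best mean squared error of the finite difference method has exponent $4,\ 7/2,\ 19/6,\ 3$ in dimensions one to four, and exponent $2$ from dimension five on. For the squared norm in dimension at least three we find the exact asymptotic constant of the unprojected methods. It is the same for both at equal numbers of measurements.**

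## I. Introduction

Stochastic approximation goes back to Robbins and Monro [1]. Its two standard forms for minimization from function values are the finite difference method (FDSA) of Kiefer and Wolfowitz [2] and the simultaneous perturbation method (SPSA) [3], [4].

Vakhitov [5] studied both under multiplicative noise, with a fixed gain $\alpha$ and a fixed trial step $\beta$. His bounds require $\beta^2\gtrsim\alpha$ and contain a term of order $\beta^2$, so they guarantee a squared error of order $n^{-1}\log n$ at best. In his experiment the best parameters violated the conditions of these bounds, and with them the two methods performed equally in the long run. This paper determines what the best parameters achieve.

Other work on multiplicative noise adapts the sampling radius during the run. Examples are evolution strategies, which can then converge geometrically [6], randomized differences with noise-adjusted smoothing [7], and a Newton-type method with squared error $\tilde O(1/n)$ [8]. Our lower bounds concern the two fixed-step methods, not all algorithms. They hold for each individual function and for all $\alpha,\beta$. To our knowledge, neither these bounds nor the matching rates were known.

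Two related phenomena are known. Lauand and Meyn [9] showed that noise-free one-measurement SPSA diverges by repeated doubling beyond a radius of order $\beta/\alpha$. Lemma 4(a) is a noisy version of their observation. Engquist, Ren and Yang [10] showed that a regularized diffusion with variance $(f-\min f)^p$ on a $q$-dimensional torus concentrates at the minimum when $p\ge q/2$. For $p=2$ this gives the dimension four that appears in Theorem 2. Our radial test functions follow Lamperti [11]. The time-dependent test function in Lemma 6 is in the spirit of [12].

The following heuristic explains the results. At distance $r\gg\beta$ from the minimum, a step has drift of order $\alpha r$ and noise of order $\alpha r^2/\beta$. Put
$$a=\beta/\sqrt\alpha,\qquad \rho=\beta/\alpha .$$
Inside radius $a$ the drift dominates, and the squared error settles at $\alpha\beta^2$. Outside radius $\rho$ the estimates blow up. In between they move like a time-changed Brownian motion. A small $\beta$ lowers the final error, but the noise must then find the ball of radius $a$ unaided. Whether it does is a question of recurrence, and so of dimension.

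## II. Problem statement

A function $f:\mathbb R^q\to\mathbb R$ is to be minimized from measurements $y=wf(x)$. We place the origin at the minimum point. The initial estimate $x_0\ne0$ is fixed.

**Assumption 1.** $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $f(0)=0$, and $|\nabla f(x)-Hx|\le L_1|x|^2$ for some matrix $H$ and constant $L_1$.

**Assumption 3.** The multipliers $w$ are i.i.d., with mean $1$, variance $\sigma^2$, a bounded density and finite moments of all orders.

The noise therefore vanishes at the minimum. The test problem of [5], with $f(x)=|x|^2$ and Gaussian $w$, satisfies these assumptions.

## III. Algorithms

At a point $x$, both methods form the increment
$$D=-\frac{\alpha}{2\beta}\sum_{u\in U}u\,\big(w_u^+f(x+\beta u)-w_u^-f(x-\beta u)\big).$$
For FDSA, $U$ is the canonical basis. For SPSA, $U=\{\Delta\}$, where $\Delta$ is drawn independently and uniformly from $\{-1,1\}^q$. Write $r=|x|$ and $r_k=|x_k|$.

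The *free* algorithm is $x_{k+1}=x_k+D_k$. It can blow up, so we measure its error by a quantile:
$$Q_n(\delta)=\inf\{t^2:\ P(r_n\le t)\ge1-\delta\ \text{ for some }\alpha,\beta>0\}.$$

The *projected* algorithm projects $x_k+D_k$ onto a compact convex set $\Omega\ni x_0$. We assume that $\Omega$ lies between the balls of radii $R_0>0$ and $R$ about the origin, and take $R_0\le r_0$. Its best error is
$$S_n=\inf_{\alpha,\beta>0}E\,r_n^2 .$$

Besides $a$ and $\rho$ we use
$$\ell=\log n,\qquad r'=|x+D|,\qquad s=(r^2+\beta^2)/\rho,\qquad v=\alpha\beta .$$
Note that $v\le s$ and $\alpha\beta^2=\alpha^2a^2=\alpha^3\rho^2$. Let $d=q$ for FDSA and $d=1$ for SPSA. The positive constants $c,C$ may change from line to line and do not depend on $\alpha,\beta,n$. Statements involving $n$ are for large $n$.

## IV. Convergence rates

**Lemma 1. One step.**

(a) $ED=-\alpha M(x)$, where $M$ is $C$-Lipschitz and $|M(x)-\nabla f(x)|\le C\min(\beta,r^2+\beta^2)$.

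(b) $E|D|^k\le C_ks^k$ for every $k$.

(c) For all $y$ and $t$, $P(|D-y|\le t)\le C\min\{t/s,(t/s)^d\}$. In particular $E|D-y|^2\ge cs^2$.

(d) If $r\ge\beta$, then $EDD^T=r^4\rho^{-2}\big(2\kappa I+O(\beta/r)\big)$, where $\kappa=\sigma^2f(x)^2/(4r^4)\in[c,C]$.

*Proof.* We have $E\sum_uuu^T=I$ and
$$M(x)=E\sum_u uu^T\,\tfrac12\int_{-1}^1\nabla f(x+t\beta u)\,dt .$$
This formula reproduces the linear part $Hx$ exactly, so (a) follows from Assumptions 1 and 2. Part (b) follows from $f(x)\le L|x|^2/2$.

The larger of $f(x\pm\beta u)$ is at least $\mu(r^2+\beta^2)/2$. Hence, given $U$, each coordinate of $D$ has density at most $C/s$. For FDSA the coordinates are independent. This proves (c).

For $r\ge\beta$, the vector $D$ differs from $-f(x)(2\rho)^{-1}\sum_u u(w_u^+-w_u^-)$ by $O(\beta r/\rho)$ in $L^2$. This gives (d). QED

For a function $g$ of the radius, put
$$\mathcal Lg=Eg(r')-g(r),\qquad \mathcal Ag=r^2g''+(q-1)rg'.$$
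Thus $\mathcal Ar^p=p(p+q-2)r^p$ and $\mathcal A\log r=q-2$. Put also $\lambda=\langle x,M(x)\rangle/r^2$. For $r\ge\beta$ we have $\mu-C\beta/r\le\lambda\le C$.

**Lemma 2. Radial test functions.** Fix $p\in(0,d)$ and let $\beta\le r\le\rho$. Suppose that $g$ is $C^3$ on $[r/2,2r]$, with $r^j|g^{(j)}|\le G$ there for $j=1,2,3$. Suppose also that $g(t)-g(r)\le G\big(t/r+(r/t)^p\big)$ for all $t>0$. Then
$$\mathcal Lg\le\frac{r^2}{\rho^2}\Big[\kappa\,\mathcal Ag-\lambda\frac{a^2}{r^2}\,rg'+CG\Big(\frac\beta r+\frac r\rho\Big)\Big].\tag{1}$$

*Proof.* Let $\eta=r/\rho$ and $J=\{|D|>r/2\}$. Since $r\eta\le s\le2r\eta$, we have $P(J)\le C_k\eta^k$ for all $k$. The difference $g(r')-g(r)$ exceeds its second order Taylor polynomial in $D$ by at most
$$CG|D|^3/r^3+G(r/r')^p1_J .$$
By Lemma 1(a),(d) and $\alpha=a^2/\rho^2$, the mean of that polynomial is bounded as in (1). The first remainder has mean at most $CG\eta^3$. For $p<p'<d$, Lemma 1(c) gives $E(r/r')^{p'}\le C\eta^{-d}$. Hölder's inequality with $k$ large then bounds the mean of the second remainder by $CG\eta^3$. QED

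We apply (1) in shells $h<r<b\rho$, where $b$ is a small constant and $\beta/h$ is small. A *frozen* function is one continued by constants outside $[h/2,2b\rho]$. In such a shell $\lambda>0$, so the middle term of (1) can be dropped when $g$ is increasing.

For example, let $q\le3$ and let $g$ be $-r^{-2}$, frozen. Then $\mathcal Ag\le-2r^{-2}$, and so
$$\mathcal Lg\le-c\rho^{-2}\ \text{ in the shell},\qquad E(\text{exit time from the shell})\le C\rho^2/h^2.\tag{2}$$

**Lemma 3. The inner zone.** There is $c_1>0$ with the following property. Let $\alpha,\beta\le c_1$ and $\omega=\alpha a(1+a)$. Start the free or projected algorithm at radius $r\le c_1a$, and let $T$ be the first time the radius exceeds $c_1a$. Then
$$E[r_k^4;\,T>k]\le e^{-\mu\alpha k}r^4+C\omega^4,\qquad P(T\le k)\le\frac{r^4+Ck\alpha\omega^4}{(c_1a)^4}.$$

*Proof.* For $r\le c_1a$ we have $s^2\le2\alpha(c_1^2r^2+\omega^2)$ and $|M-\nabla f|\le C(\sqrt\beta\,r+\omega)$. Also
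$$r'^4\le r^4+4r^2\langle x,D\rangle+10r^2|D|^2+2|D|^4 .$$
For small $c_1$, strong convexity and Young's inequality give $Er'^4\le(1-\mu\alpha)r^4+C\alpha\omega^4$. Projection does not increase the radius. Iteration gives the first bound, and stopping at $T$ gives the second. QED

**Lemma 4. The outer zone.** Start the free algorithm at radius $r$.

(a) With probability at least $1-C\rho/r$, the radius at least doubles at every step.

Now fix $b\in(0,1/2]$ and let $\alpha$ be small enough.

(b) There is $p_0>0$ such that, if $r\ge b\rho$, then with probability at least $p_0$ we have $r_{k+1}\ge(1+p_0)r_k$ for all $k$.

(c) $E\sum_k(\rho/r_k)^{2d}\,1\{r_k\ge b\rho\}\le C\min\{1,(\rho/r)^{2d}\}$.

*Proof.* (a) Lemma 1(c) gives $P(r'<2r)\le C\rho/r$. Sum this along the doubling radii.

(b) For $r\ge b\rho$ we have $s\ge br$ and $\beta/r\le\alpha/b$. So $Y=\langle x/r,D\rangle$ satisfies $EY^2\ge cs^2$, $EY^4\le Cs^4$ and $|EY|\le C\alpha s$. Hölder's inequality gives $E|Y|\ge cs$, hence $EY_+\ge cs$. The Paley–Zygmund inequality then gives $P(Y\ge cs)\ge c$. Since $r'\ge r+Y$, a bounded number of such steps reaches a radius at which (a) gives probability at least $1/2$.

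(c) Call a step bad if $r_k\ge b\rho$ and $r_{k+1}<(1+p_0)r_k$. By (b) and the strong Markov property, the number of bad steps has a geometric tail. Between consecutive bad steps, the nonzero terms of the sum decrease geometrically. So the expectation is at most $C$ from every starting point.

Let $\phi(r)=\min\{1,(K\rho/r)^{2d}\}$ with $K$ large. For $r\ge K\rho$, Lemma 1(c) gives
$$E\phi(r')\le C(K\rho/s)^d\le\phi(r)/2 .$$
If $T$ is the first time with $r_k<K\rho$, it follows that $E\sum_{k\le T}\phi(r_k)\le2\phi(r)$. This bounds both the sum before $T$ and $P(T<\infty)$. After $T$, use the uniform bound. QED

**Lemma 5. Hitting probabilities.** Fix $p$ with $p=0$ or $0<p<\min(q-2,d)$. There are $b,K>0$ such that, for small $\alpha$ and $Ka\le h\le b\rho$, the probability $\pi$ that the free algorithm started at radius $r$ ever enters the ball of radius $h$ satisfies
$$\pi\le C(h/\rho)^p\min\{(\rho/r)^p,(\rho/r)^{2d}\}.\tag{3}$$
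If $q=2$, then also
$$\pi\le\frac{\log_+(\rho/r)+C}{\log(\rho/h)}.\tag{4}$$

*Proof.* We may assume $r>h$. A step from $r_k\ge b\rho$ enters the ball of radius $b\rho$ with probability at most $C(\rho/r_k)^{2d}$. So the case $p=0$ follows from Lemma 4(c).

For $p>0$ take $g=(\rho/r)^p-(2b)^{-p}$. For (4) take
$$g=\log(\rho/r)+2-\psi,\qquad \psi=\sqrt{a/r}+\sqrt{r/\rho}.$$
When frozen, both functions are nonnegative and nonincreasing.

For large $K$ and small $b$, (1) gives $\mathcal Lg\le0$ in the shell. In the first case this is because $\mathcal Ag=-p(q-2-p)(\rho/r)^p$. In the second case the bracket in (1) is at most $-\kappa\psi/4+C\psi^2$.

For $r\ge b\rho$, Lemma 1(c) gives $\mathcal Lg\le E[g(r');r'\le\rho]\le C(\rho/r)^{2d}$. Optional stopping and Lemma 4(c) now give
$$g(h)\,\pi\le g(r)+C\min\{1,(\rho/r)^{2d}\},$$
which implies both claims. QED

**Lemma 6. Limits on accuracy and speed.** Consider the free or projected algorithm. Suppose that along a sequence of values of $n$ we have $\alpha\to0$, $t\le n^{-0.9}$ and $\liminf P(r_n\le t)>0$. Then, for some $c>0$, along this sequence:

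(a) $t^2\ge c\,v^2\min(n,1/\alpha)$;

(b) if also $t\le\rho n^{-5/4}$, then $\alpha\ge c\ell/n$.

*Proof.* For small $\alpha$ the map $z\mapsto z-\alpha M(z)$ is a bijection. Define a backward orbit by $z_0=0$ and $z_k=z_{k+1}-\alpha M(z_{k+1})$. Since $|M(z)|\le C(|z|+\beta)$,
$$|z_k|+\beta\le\beta e^{C\alpha k},\qquad |z_k|\le Ckv\,e^{C\alpha k}.\tag{5}$$

*A one-step inequality.* Let $|z_{k+1}|+\beta\le B$, $\bar v=B^2/\rho$ and $\tau\ge\bar v^2$. Put
$$y=x-z_{k+1},\quad y'=x+D-z_k,\quad W=\tau+|y|^2,\quad \zeta=|y|^2/W,\quad \Phi_\tau(y)=\tau/W .$$
We claim that, with some $c\le1$,
$$E\Phi_\tau(y')\le\Phi_\tau(y)\Big[1+C\alpha-c\frac{v^2}\tau+C\frac{\bar v^2}\tau\Big(\zeta+\frac{\bar v^2}\tau\Big)\Big]+C\Big(\frac\tau{\rho^2}\Big)^{0.45}.\tag{6}$$
The bracket is nonnegative, so we may assume $\tau\le\rho^2$. By Lemma 1, the increment $\tilde D=y'-y=D+\alpha M(z_{k+1})$ satisfies
$$|E\tilde D|\le C\alpha|y|,\qquad E|\tilde D|^2\ge cv^2,\qquad E|\tilde D|^j\le C_j(\bar v+|y|^2/\rho)^j .$$
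Put $\eta=|y|/\rho$. If $|y|\ge2B$, then $r\ge|y|/2$, and Lemma 1(c) gives
$$E\Phi_\tau(y')\le C\sqrt\tau/s\le C(\sqrt\tau/\rho)\,\eta^{-2}.\tag{7}$$
This proves (6) for $|y|\ge\max(2B,\rho)$.

For the remaining $y$, let $Z=2\langle y,\tilde D\rangle+|\tilde D|^2$ and $J=\{W+Z<W/4\}$. Then
$$\Phi_\tau(y')\le\Phi_\tau(y)\big(1-Z/W+4Z^2/W^2\big)+\Phi_\tau(y')1_J .$$
Here $EZ\ge cv^2-C\alpha W$ and $EZ^2\le C(|y|^2\bar v^2+\bar v^4+|y|^6/\rho^2)$. Since $1/W=(1-\zeta)/\tau$, the first term is bounded as in (6).

On $J$ we have $|y|^2>3\tau$ and $|\tilde D|>|y|/2$. There are two cases.

- If $|y|<2B$, then $P(J)\le C\Phi_\tau(y)\bar v^4/\tau^2$ by the fourth moment bound.
- If $|y|\ge2B$, then $P(J)\le C\eta^{18}$. The geometric mean of this bound and (7), with weights $0.1$ and $0.9$, is the last term of (6).

This proves (6). Projection adds at most $C\tau$ to its right side, provided $|z_k|\le R_0/2$.

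*Proof of (a).* Suppose that $t^2=o(v^2\min(n,1/\alpha))$ along a subsequence. Lemma 1(c), applied to the last step, gives $v\le Ct$. Put
$$\tau_0=\max(t^2,K_2v^2),\qquad \tau_k=\tau_0+K_1kv^2,$$
choosing first $K_1$ and then $K_2\ge K_1$ large. Choose integers $m=o(\min(n,1/\alpha))$ such that $mv^2/\tau_0$ tends to infinity and is at most $\ell$.

For $k\le m$, (5) allows $B=2\beta$ and gives $|z_k|\le Ct\sqrt{n\ell}\to0$. Since $\alpha\tau_m/v^2\to0$, the bracket in (6) at $\tau=\tau_k$ is at most $1-cv^2/\tau_k+C\zeta v^2/\tau_k$. On the other hand,
$$\Phi_{\tau_{k+1}}(y)\ge\Phi_{\tau_k}(y)\big(1+K_1\zeta v^2/(2\tau_k)\big).$$
Also $\tau_m/\rho^2\le Cm\alpha^4\le\alpha^3$. Hence $e_k=E\Phi_{\tau_k}(x_{n-k}-z_k)$ satisfies
$$e_k\le(1-cv^2/\tau_k)\,e_{k+1}+C\alpha^{1.35}+C\tau_m .$$
Now $e_m\le1$, $\sum_{k<m}v^2/\tau_k\to\infty$ and $m(\alpha^{1.35}+\tau_m)\to0$. So $e_0\to0$, which contradicts $e_0\ge P(r_n\le t)/2$.

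*Proof of (b).* Suppose that $n\alpha=o(\ell)$ along a subsequence. By (a), $nv^2\le Ct^2\ell$. By (5) we can take $\bar v=vn^{o(1)}$ for all $k\le n$, and $\max_{k\le n}|z_k|\to0$.

Put $\tau=\max(t^2,n\bar v^2)$. Then $\tau\le t^2n^{o(1)}$, and $\tau/\rho^2\le n^{-5/2}$ because $v/\rho=\alpha^2$. The bracket in (6) is at most $1+C\alpha+C/n$, and $\Phi_\tau(x_0-z_n)\le C\tau$. Iterating $n$ times gives
$$E\Phi_\tau(x_n)\le n^{o(1)}\big(n\tau+n^{-1/8}\big)\to0,$$
again a contradiction. QED

**Theorem 1. Best error of free FDSA and SPSA.** Fix $\delta\in(0,1)$ and denote
$$\gamma=\begin{cases}3,&q=1,\\ 2+\delta,&q=2,\\ 2,&q\ge3.\end{cases}$$
Under Assumptions 1–3, both methods satisfy
$$c\,(\ell/n)^\gamma\le Q_n(\delta)\le C\,(\ell/n)^\gamma,$$
with an additional factor $\ell^{7/2}$ on the right when $q=2$. The constants depend on $\delta$.

*Proof. Upper bound for $q\ge3$.* Take $\alpha=4\ell/(\mu n)$ and let $a$ be a large constant. Lemma 3 gives $P(T\le n)\le\delta/2$ and $E[r_n^4;T>n]\le C\alpha^4$. Apply Markov's inequality.

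*Upper bound for $q=1$.* Take $\alpha=8\ell/(\mu n)$, a large constant $\rho$, and $h=\varepsilon a$ with a small constant $\varepsilon$. By (1), $\sqrt{r_k}$ is a supermartingale in the shell. So the exit is outward with probability at most $\sqrt{r_0/(b\rho)}$. By (2), the exit occurs before time $n/2$ with probability $1-o(1)$.

After an inward exit by that time, Lemma 3 bounds the probability of leaving the inner zone by $(\varepsilon/c_1)^4+o(1)$. It bounds the fourth moment of $r_n$ on the remaining event by $C\alpha^4a^4$. Hence $r_n^2\le C\alpha^3\rho^2$ with probability at least $1-\delta$.

*Upper bound for $q=2$.* Take $\alpha=\ell^2/n$ and $h=a/\sqrt\ell$, so that $\Lambda:=\rho/h=\sqrt{n/\ell}$. Choose $\beta$ so that $h=A\Lambda^{-\delta}$, with a large constant $A$. Then $a\to0$ and $\rho\to\infty$. Consider the frozen function
$$g=\log(r/h)+2-\psi,\qquad\psi=\sqrt{\beta/r}+\sqrt{r/\rho}.$$
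It is nonnegative and increasing, and the bracket in (1) is at most $-\kappa\psi/4+C\psi^2\le0$. So the exit is outward with probability at most
$$\frac{\log(r_0/h)+2}{\log(b\Lambda)}\le\delta-\frac{\log A-C}{\ell}.$$
There are three other ways to fail:

- the exit occurs after time $n/2$;
- the estimates leave the inner zone between an inward exit and time $n$;
- they stay in that zone, but $r_n^4>\ell\alpha^4a^4$.

By (2) and Lemma 3, each adds at most $C/\ell$ to the probability of failure, with $C$ independent of $A$. For large $A$ we obtain
$$Q_n(\delta)\le\sqrt\ell\,\alpha^2a^2=A^2\ell^{7/2}(\ell/n)^{2+\delta}.$$

*Lower bound.* Let $t^2=Q_n(\delta)+n^{-4}$ and choose $\alpha,\beta$ with $P(r_n\le t)\ge1-\delta$. By the upper bounds, $t^2\le\ell^4(\ell/n)^\gamma$. Lemma 4(a) gives $\rho\ge c$. Lemma 1(c) gives $\alpha^2\rho=v\le Ct$, so $\alpha\to0$.

Apply Lemma 5 with $h=\max(Ka,t)$. For $q\ge3$, (3) with $p=1/2$ gives $h\ge c$, and so $a\ge c$. For $q=2$, (4) gives $\rho\ge c(\rho/h)^{1-\delta}$, while $\rho/h\ge c\min(n,1/\alpha)^{1/2}$. In every dimension, therefore,
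$$\rho^2\ge c\min(n,1/\alpha)^{3-\gamma}.$$
Whenever $\alpha\le\ell/n$, this gives $t^2/\rho^2\le C\ell^7n^{-3}$, and Lemma 6(b) applies. Hence $\alpha\ge c\ell/n$ in all cases. Lemma 6(a) now gives
$$t^2\ge c\,\alpha^3\rho^2\ge c\,\alpha^\gamma\ge c\,(\ell/n)^\gamma .\tag{8}$$
QED

With projection, an excursion to the outer zone is no longer fatal, and the noise gets many attempts to find the inner zone.

**Theorem 2. Best mean squared error with projection.** Under Assumptions 1–3, projected FDSA satisfies $S_n=n^{-\Gamma+o(1)}$, where

| $q$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\Gamma$ | $4$ | $7/2$ | $19/6$ | $3$ | $2$ |

Projected SPSA attains exponent $3$ for $q\le4$, and no parameters with $\alpha\le\beta$ improve on it. It attains exponent $2$ for $q\ge5$, and no parameters with $\alpha\le\beta n^{-\varepsilon_0}$, for fixed $\varepsilon_0>0$, improve on it.

*Proof.* For $q\le4$ the table reads $\Gamma=3+\big(1-(q-2)_+/2\big)/q$.

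*Exponent 2 for both methods.* Take $a=R/c_1$ and $\alpha=4\ell/(\mu n)$. The whole domain lies in the inner zone, so Lemma 3 gives $Er_n^2\le C(\ell/n)^2$.

*Reduction to a hitting time.* Let $\alpha=n^{\varepsilon-1}$ with $\varepsilon>0$ small. Let $a\le1$ and $h=c_1a/2$. Suppose that, from every point of $\Omega$, the mean time to reach $\{r\le h\}$ is at most $m=\lfloor n/\ell^3\rfloor$.

By Markov's inequality and Lemma 3, each block of $3m$ steps visits $\{r\le C\omega\}$ with conditional probability at least $1/4$. So this ball is visited by time $n$, except with probability at most $n^{-5}$. Applying Lemma 3 from the first visit gives
$$Er_n^2\le C\alpha^3\rho^2+Cn\alpha^5.\tag{9}$$

*Exponent 3 for both methods, $q\le4$.* Take $\rho=R/b$ and the frozen function $g=-r^{-2}\log(\rho/r)$. It is increasing, so projection can only decrease it. Moreover
$$\mathcal Ag=r^{-2}\big[(2q-8)\log(\rho/r)+q-6\big]\le-2r^{-2}.$$
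The quantity $(\beta/r+r/\rho)\log(\rho/r)$ is uniformly small for $h<r\le R$. So (1) gives $\mathcal Lg\le-c\rho^{-2}$ there. The mean hitting time is at most $C\ell/\alpha\le m$. Apply (9) and let $\varepsilon\to0$.

*Upper bound for FDSA, $q\le3$.* Put $p=(q-2)_++\varepsilon$ and choose $\rho$ by $\rho^{2q}=\alpha^{1-p/2}$, so that $\rho\to0$. Call a step outer if it starts at $r\ge b\rho$.

By Lemma 4(b), from any such point the radius reaches $K\rho$ within a bounded number of steps with probability at least $p_0$. Here $K$ is a large constant. For $K\rho\le r\le R$, the coordinates of $D$ are independent and have the form
$$-f(x)(2\rho)^{-1}(A^+w^+-A^-w^-),\qquad A^\pm=1+O(\alpha).$$
The density of $A^+w^+-A^-w^-$ at $y$ is an $L^2$ inner product of shifted and dilated copies of the density of $w$. It is therefore continuous in $(A^+,A^-,y)$ and positive at $(1,1,0)$. Landing in $\{r\le b\rho/2\}$ requires only values $|y|\le C/K$. So the density of $x+D$ on that ball is at least $c\rho^q$, and the ball is entered with probability at least $c\rho^{2q}$.

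By (1) applied to $-r^{-p}$, the frozen $r_k^{-p}$ is a submartingale in the shell. Hence from $r\le b\rho/2$ the radius $h$ is reached before $b\rho$ with probability at least $c(h/\rho)^p\ge c\alpha^{p/2}$.

Each such attempt uses a bounded number of outer steps and succeeds with probability at least $c\rho^{2q}\alpha^{p/2}=c\alpha$. So the mean number of outer steps before reaching $h$ is at most $C/\alpha$. The function in (2) increases by at most $(b\rho)^{-2}$ in an outer step. Hence the mean number of the other steps is also at most $C/\alpha$. Now (9) gives
$$Er_n^2\le C\alpha^{3+(1-p/2)/q}+Cn\alpha^5 .$$
Let $\varepsilon\to0$.

*Lower bound for FDSA.* If the bound fails, then along a subsequence $P(r_n\le t)\ge1/2$ with $t^2=n^{-\Gamma-\varepsilon}$ for some $\varepsilon\in(0,1)$.

At time $0$, and whenever the projection acts, the radius is at least $R_0$. Between these times the algorithm is free. A union bound over starting times and Lemma 4(a) give $\rho\ge c/n$. Since $\alpha^2\rho\le Ct$, both $\alpha$ and $t/\rho$ tend to zero. The same union bound with (3) and $h=\max(Ka,t)$ gives
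$$1\le Cn\rho^{2q}(h/\rho)^p,\qquad\text{and so}\qquad\rho^2\ge cn^{-1/q}.\tag{10}$$

Let $q\le4$. Then (10) gives $t/\rho\le Cn^{-11/8}$. Lemma 6(b) gives $\alpha\ge1/n$, and hence $h/\rho\le K\sqrt\alpha$. By Lemma 6(a) and (10),
$$t^2\ge c\alpha^3\rho^2\ge c\alpha^{3-p/(2q)}n^{-1/q}\ge cn^{-3-(1-p/2)/q}.$$
This is a contradiction if we take $p=0$ for $q\le2$, and $p$ close to $q-2$ for $q=3,4$.

Let $q\ge5$ and $2<p<3$. We claim that
$$h\ge R_0/4\qquad\text{or}\qquad\rho^2\le Cnh^p.\tag{11}$$
For $\rho\le R/b$ this follows from (10). For $\rho>R/b$ and $h<R_0/4$, take a smooth nonincreasing $g$ equal to $r^{-p}$ for $r\le R_0/2$ and to zero for $r\ge R_0$. Projection does not change its value. By (1), $\mathcal Lg\le0$ for $h<r\le R_0/4$, and $\mathcal Lg\le C\rho^{-2}$ for $R_0/4<r\le R$. Optional stopping gives $h^{-p}/2\le Cn\rho^{-2}$, which proves (11).

Since $nt^p\le1/n$ and $\rho^2\ge cn^{-1/q}$, (11) forces $h=Ka\ge t\ge n^{-2}$. Two cases remain.

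- If $a\ge c$, then $\alpha<1/n$ would give $\rho\ge c\sqrt n$, contrary to Lemma 6(b). So $\alpha\ge1/n$, and Lemma 6(a) gives $t\ge c\alpha a\ge c/n$.
- If $a\le1$ and $\rho^2\le Cna^p$, then $\alpha a^{p-2}\ge c/n$. So $\alpha\ge c/n$, and Lemma 6(a) gives $t\ge c\alpha a\ge cn^{-1-2(3-p)}$.

Both contradict the choice of $t$ when $p$ is close to $3$.

*Lower bounds for SPSA.* If $\rho\ge1$, then $\alpha^2\le Ct$, and Lemma 6 directly excludes $t^2=n^{-3-\varepsilon}$.

If $q\ge5$ and $\rho\ge n^{\varepsilon_0}$, repeat the argument from (11), with $g$ held constant below $h/2$. The restriction $p<d$ in Lemma 2 served only to control values of $g$ near the origin on the event $J$. Their contribution is now at most $Ch^{-p}P(J)\le C_kn^6(r/\rho)^k$, which is $O((r/\rho)^3)$ for large $k$. So (1) remains valid, and the rest is unchanged. QED

## V. The test problem

The experiment in [5] uses $f(x)=|x|^2$ in dimension $10$. For this function the two free methods can be compared exactly, without simulation. The number of measurements is $N=2qn$ for FDSA and $N=2n$ for SPSA. Let $F_k$ be the chi-square distribution function with $k$ degrees of freedom.

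**Theorem 3. Exact constant for FDSA and SPSA.** Let $f(x)=|x|^2$ and $q\ge3$, and let Assumption 3 hold. Denote
$$m_q(\delta)=\min\{yz:\ F_{q-2}(y)F_q(z)\ge1-\delta\}.$$
Then for both methods
$$Q_n(\delta)\sim\frac{q^2\sigma^4|x_0|^2}{64}\;m_q(\delta)\,\Big(\frac{\log N}{N}\Big)^2 .$$

*Proof.* Take $t,\alpha,\beta$ as in the lower bound of Theorem 1. That proof gives $a\ge c$ and $\alpha\ge c\ell/n$, and (8) gives $c\alpha a\le t\le C\ell/n$. Passing to subsequences, it suffices to study parameters for which $t/\alpha$ converges and
$$a\to\bar a\in(0,\infty),\qquad n\alpha/\ell\to\xi\in(0,\infty).$$
Here $M(x)=2x$, $\lambda=2$ and $\kappa=\sigma^2/4$. We let $n\to\infty$ first and then $\varepsilon\to0$.

*Capture.* Let $T$ be the exit time from $\varepsilon<r<1/\varepsilon$. Applying (1) to $-r^{-q}$, held constant below $\varepsilon/2$, gives $ET=O(1/\alpha)$. The function
$$g(r)=F_{q-2}\big(8\bar a^2/(\sigma^2r^2)\big)$$
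solves $\kappa\mathcal Ag=2\bar a^2g'/r$. Applying (1) to $\pm g$ gives $\mathcal Lg=o(\alpha)$ before time $T$, so $Eg(r_T)\to g(r_0)$. Since $g(0+)=1$ and $g(\infty)=0$, the probability of an inward exit tends to
$$F_{q-2}(y),\qquad y=8\bar a^2/(\sigma^2r_0^2).$$
After an outward exit, (3) bounds the probability of $r_n\le t$ by $C\sqrt\varepsilon$. Each step before $T$ is longer than $\varepsilon/2$ with probability $O(\alpha^2)$. So at an inward exit we may assume $\varepsilon/2\le r_T\le\varepsilon$.

*Contraction.* Put $\vartheta=1-2\alpha$. Then $x_{k+1}=\vartheta x_k+V_k$, where the $V_k$ are martingale differences with conditional second moment at most $C\alpha(r_k^4+\alpha^2)$.

Stop the martingale $\vartheta^{-k}x_{T+k}$ when its norm exceeds $2\varepsilon$. Over the indices with $\vartheta^k\ge\alpha\ell$, its total variance is at most $C(\varepsilon^4+\ell^{-2})$. By Doob's inequality, with probability $1-O(\varepsilon^2)-o(1)$,
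$$\varepsilon\vartheta^k/4\le r_{T+k}\le2\varepsilon\vartheta^k\qquad\text{for all these }k .$$
If $\xi<1/2$, then $\vartheta^n\ge\alpha\ell$, and on this event $r_n\ge\varepsilon\alpha\ell/4>t$. So $P(r_n\le t)\to0$ unless $\xi\ge1/2$, which we now assume.

*Fluctuations.* Let $j=T+k$, where $k$ is the first index with $\vartheta^k\le\alpha^{0.9}$. Then $\alpha(n-j)\to\infty$ in probability. By Lemma 3, from time $j$ to time $n$ the estimates stay in the inner zone with probability $1-o(1)$, and their fourth moments before exit are at most $C\alpha^{3.6}$.

Let $V_k^0$ be the increment obtained at $x=0$ from the same random variables. The $V_k^0$ are i.i.d. and centered, with covariance $\sigma^2\nu^2\alpha^3a^2I/2$. Here $\nu=1$ for FDSA and $\nu=q$ for SPSA.

The martingale difference $V_k-V_k^0$ has conditional second moment at most $C\alpha(r_k^4+\beta^2r_k^2)$. Before exit from the inner zone, this has mean $O(\alpha^{3.8})$. Therefore
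$$x_n=\vartheta^{n-j}x_j+\sum_{k=j}^{n-1}\vartheta^{n-1-k}V_k^0+o_P(\alpha).$$
Condition on the past at time $j$. By Lyapunov's central limit theorem, the sum divided by $\alpha$ converges to $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=\sigma^2\nu^2\bar a^2/8$, and the convergence is uniform over balls. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence
$$\limsup P(r_n\le t)\le F_{q-2}(y)F_q(z),\qquad z=\lim t^2/(\alpha\varsigma)^2 .$$
If $\xi>1/2$, then $\vartheta^{n-j}x_j=o_P(\alpha)$, so the probability converges to the right side.

Finally,
$$t^2\sim yz\,\xi^2\nu^2\sigma^4r_0^2\,(\ell/n)^2/64,\qquad \nu/n=2q/N .$$
The constraints $\xi\ge1/2$ and $yz\ge m_q(\delta)$ give the lower bound. Taking $\xi$ slightly above $1/2$, and $(y,z)$ slightly above a minimizing pair, gives the upper bound. QED

## VI. Conclusions

Under multiplicative noise that vanishes at the minimum, optimally tuned fixed-step FDSA and SPSA are polynomially more accurate than the earlier bounds guarantee. In low dimensions the best trial step is so small that the noise carries the estimates to the zone where the drift takes over. The critical dimension is two for the free methods and four for projected FDSA.

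On the test function of [5], the two free methods have the same asymptotic error at equal cost. This agrees with the long-run equality observed there.

Two points remain open: the exact logarithmic factor in Theorem 1 for $q=2$, and the exponent of projected SPSA for $q\ge2$ without a restriction on $\alpha/\beta$.
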